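# Antithetic Random Subsets That Overlap: A One-Third Law for Large Ground Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Two disjoint random $k$-element subsets of $\{1,\ldots,n\}$ give negatively correlated values to every monotone function. We ask how much overlap this property tolerates. For $k\le n/2$ and all sufficiently large $n$, we show that (a) random subsets $A,B$ with $|A\setminus B|=d$ have the property if and only if they are disjoint or $d\ge (n-1)/3$, and (b) a similar exact criterion holds for any fixed number of subsets whose pairwise overlaps are below the chance level by a fixed fraction of $n$. The conditions are necessary for every $n$.

## 1 Introduction

When simulation is used to find the mean of a function of a random $k$-element subset of $S=\{1,\ldots,n\}$, it pays to make the values from different runs negatively correlated. Ross [12] showed that disjoint subsets achieve this for every monotone function, a fact that also follows from the negative association of sampling without replacement [8]. Disjointness limits a group of runs to $\lfloor n/k\rfloor$ subsets, and Ross suggests in a closing remark adding one more that overlaps the others at random. This leads to our question: how much may two random subsets overlap and still be antithetic for every monotone function?

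Take $k\le n/2$, and let the second subset differ from the first in exactly $d$ of its elements. For linear functions it suffices that $d$ be at least $k(n-k)/n$, its mean for independent subsets. One might expect the answer to be this value, which is at most $n/4$, or else that no overlap is ever allowed. Both guesses are wrong. For large $n$, overlapping subsets are antithetic exactly when $n\le 3d+1$, whatever the value of $k$.

The closest results known to us concern the two extreme cases. Disjoint subsets are treated in [8, 12]. For $d=0$, positive correlation of monotone functions is a known property of compressed families, which Johnson, Leader and Long [9] extended to permutations. Quantitative correlation inequalities on the discrete cube [2, 10, 14] likewise evaluate two functions at the same point. Other antithetic constructions, including ones for partial rankings, are given in [1, 11]. We have not found a treatment of the intermediate overlaps. They behave differently, because for two distinct monotone functions the inequality fails as soon as there is any overlap.

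Section 2 shows that the covariance is monotone in $d$. Section 3 proves the threshold and its extension to groups of runs. Section 4 gives examples, among them a three-run scheme that works for every $k$ once $n$ is large. Our proof of sufficiency needs $n$ to be very large, and we do not know whether that restriction can be removed.

## 2 Subsets at a Fixed Distance

Let $\Omega$ be the family of $k$-element subsets of $S$, and let $\mu$ be the uniform distribution on $\Omega$. A function $g$ on $\Omega$ is *increasing* if replacing an element of $A$ by a larger element outside $A$ never lowers $g(A)$. Write $A(t)=|A\cap\{1,\ldots,t\}|$. Then $g$ is increasing exactly when $g(A')\ge g(A)$ whenever $A'(t)\le A(t)$ for all $t$. An *up-set* is a family with increasing indicator, and a *down-set* is the complement of an up-set. The lowest member of $\Omega$ is $L=\{1,\ldots,k\}$.

Define the distance $\partial(A,B)=|A\setminus B|$. Taking complements preserves distances and monotone functions, so we assume throughout that $1\le k\le n/2$. For $0\le d\le k$, a *$d$-pair* is a pair $(A,B)$ chosen uniformly among those at distance $d$. For such a pair, put
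$$C_d(f,g)=\mathrm{Cov}(f(A),g(B)).$$
The distance $Z$ between two independent uniform subsets has mass function and mean
$$h(z)=\binom kz\binom{n-k}z\Big/\binom nk,\qquad \bar d=\frac{k(n-k)}n .$$
Conditioning on $Z$ gives
$$\sum_{z=0}^k h(z)\,C_z(f,g)=0. \tag{1}$$

For $i<j$ and a $(k-1)$-element subset $X$ of $S\setminus\{i,j\}$, let $f_{ij}(X)=f(X\cup j)-f(X\cup i)$. Choose $I<J$ uniformly, and let $(X,Y)$ be a $z$-pair of $(k-1)$-element subsets of $S\setminus\{I,J\}$. Put
$$\alpha_z=E[f_{IJ}(X)\,g_{IJ}(Y)],\qquad 0\le z<k.$$
The following lemma uses the exchange argument familiar from the theory of functions decreasing in transposition [7].

**Lemma 1.** $C_z(f,g)-C_{z+1}(f,g)=\alpha_z/2$. Hence, if $f$ and $g$ are increasing, $C_z(f,g)$ is nonincreasing in $z$.

**Proof of Lemma 1.** Let $(I',J')$ be $(I,J)$ in random order. The permutations of $S$ act transitively on the pairs at a given distance. Therefore $(X\cup I',Y\cup I')$ is a $z$-pair and $(X\cup I',Y\cup J')$ is a $(z+1)$-pair. Subtracting the two expected products, and averaging over the order, gives $\alpha_z/2$. QED

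Together with (1), Lemma 1 recovers the result of Ross that $C_k(g,g)\le0$ for increasing $g$.

## 3 The One-Third Law

**Theorem 1.** There is an absolute constant $n_0$ such that, for $n\ge n_0$, $k\le n/2$ and $0\le d\le k$,
$$C_d(g,g)\le 0\quad\text{for every increasing } g$$
if and only if $d=k$ or $n\le 3d+1$. The condition is necessary for every $n$.

Changing the sign of $g$ gives the same statement for decreasing functions.

We prove a more general result. Fix $P_1,\ldots,P_r\in\Omega$, where $r\ge2$. Apply one uniform random permutation of $S$ to all of them, obtaining $R_1,\ldots,R_r$. Call this design *antithetic* if
$$\mathrm{Var}\Big(\frac1r\sum_{i=1}^r g(R_i)\Big)\le\frac1r\,\mathrm{Var}(g(R_1))$$
for every increasing $g$. Equivalently, $\bar C(g,g)\le0$ for every such $g$, where $\bar C$ is the average of $C_{\partial(P_i,P_j)}$ over $i<j$. Let $a$ and $b$ be the least and greatest of these distances.

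**Theorem 2.** An antithetic design satisfies
$$b=k\qquad\text{or}\qquad a+2b\ge n-1. \tag{2}$$
Conversely, fix $r\ge2$ and $\varepsilon>0$. For $n\ge n_0(r,\varepsilon)$, every design that satisfies (2) and $a\ge\bar d+\varepsilon n$ is antithetic.

The converse rests on four lemmas. In all of them we assume that
$$\bar d+\varepsilon n\le a\le d\le b\le k$$
and that $n$ is large in terms of $\varepsilon$. All $o(n)$ terms are uniform for fixed $\varepsilon$. Since $k-\bar d=k^2/n$, the ratio $p=k/n$ satisfies $p\ge\sqrt\varepsilon\ge\varepsilon$. Put $\delta=e^{-\varepsilon^2n}$, and call a nonempty family *small* if its measure is at most $\delta$.

The first lemma disposes of all events that are neither small nor complements of small ones.

**Lemma 2.** If $U$ is an up-set with $\delta<\mu(U)<1-\delta$, then $C_d(1_U,g)\le0$ for every increasing $g$.

**Proof of Lemma 2.** Take $f=1_U$. By (1), $C_d=\sum_z h(z)(C_d-C_z)$, so Lemma 1 gives
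$$2C_d=-\sum_{z<d}\alpha_z P(Z\le z)+\sum_{z=d}^{k-1}\alpha_zP(Z>z).$$
Let $w(z)=\binom{k-1}z\binom{n-k-1}z/\binom nk$. Then $w(z)\le h(z)$ and $h(z+1)\le n^2w(z)$. For $z\ge\bar d$,
$$\frac{h(z+1)}{h(z)}=\frac{k(n-k)-nz+z^2}{(z+1)^2}\le1,$$
so $P(Z>z)\le n^3w(z)$ for $z\ge d$. As $\alpha_z\ge0$, it follows that
$$2C_d\le-\sum_{z=0}^{k-1}w(z)\alpha_z+(n^3+1)\sum_{z=d}^{k-1}w(z)\alpha_z. \tag{3}$$

Let $\kappa=\binom{n-2}{k-1}/\binom nk\ge1/n$, and let $\bar f_{ij}$ be the mean of $f_{ij}$. Then $\kappa\bar f_{ij}=F_j-F_i$, where $F_i=E[f(A)1_{\{i\in A\}}]$. Thus $F_i$ is nondecreasing in $i$, and $\bar f_{ij}\le\bar f_{1n}$. The same holds for $g$.

Join two independent uniform subsets by a uniformly chosen shortest sequence of swaps. There are at most $k$ steps, and, given their number, each step is a $1$-pair. Hence
$$\delta\le2\mu(U)(1-\mu(U))\le kE[\bar f_{IJ}]\le n\bar f_{1n}.$$
Now $w/\kappa$ is the law of the distance between two independent $(k-1)$-element subsets of an $(n-2)$-element set. Therefore
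$$\sum_z w(z)\alpha_z=\kappa E[\bar f_{IJ}\bar g_{IJ}]\ge n^{-3}\bar f_{1n}\bar g_{1n}\ge n^{-4}\delta\,\bar g_{1n}.$$

On the other hand, $0\le f_{ij}\le1$ gives $\alpha_z\le\bar g_{1n}$. Hoeffding's bound [6] for sampling without replacement, $P(Z\ge\bar d+t)\le e^{-2t^2/k}$, gives
$$\sum_{z\ge d}w(z)\le P(Z\ge d)\le\delta^4.$$
So the right side of (3) is at most $\bar g_{1n}[-n^{-4}\delta+(n^3+1)\delta^4]$, which is nonpositive for large $n$. QED

For nonempty families $U,V$ and a $z$-pair $(A,B)$, define
$$\rho_z(U,V)=\frac{P(A\in U,\ B\in V)}{\mu(U)\mu(V)}.$$
Let
$$N=\{A:\partial(A,L)\le b\}=\{A:A(k)\ge k-b\}.$$
For an up-set $U$, put $s(U)=\mu(U\cap N)/\mu(U)$. The reflection $i\mapsto n+1-i$ preserves distances and exchanges up-sets with down-sets. For a down-set $V$, let $s(V)$ be the value of $s$ at its reflection.

**Lemma 3.** If $U$ is a nonempty up-set and $V$ a nonempty down-set, then
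$$\rho_b(U,V)\ge\max(s(U),s(V)).$$

**Proof of Lemma 3.** We use shifting, as in [5]. If $B\ne L$, choose $i<j$ with $i\notin B$ and $j\in B$. Let $\tau$ be the transposition of $i$ and $j$, and put $B'=\tau B$.

Suppose that $A\in U$ is within distance $b$ of $B'$ but not of $B$. Then $i\in A$ and $j\notin A$. So $\tau A\in U$, and $\tau A$ is within distance $b$ of $B$ but not of $B'$. Thus $U$ has at least as many members within distance $b$ of $B$ as of $B'$. Repeating this step until $L$ is reached shows that every $B$ has at least $|U\cap N|$ members of $U$ within distance $b$.

Now choose $A\in U$ and $B\in V$ uniformly and independently. Lemma 1, applied to $1_U$ and $-1_V$, shows that $\rho_z(U,V)$ is nondecreasing in $z$. Hence
$$s(U)\le P(\partial(A,B)\le b)=\sum_{z\le b}h(z)\rho_z(U,V)\le\rho_b(U,V).$$
The bound by $s(V)$ follows by reflection. QED

We next dominate a small up-set by a few product densities, using the method of types [3]. A *profile* is a polygonal function $\Theta$ from $(0,0)$ to $(n,k)$ with slopes in $[0,1]$, made of at most $6n^{2/3}$ segments whose endpoints are integer points. There are $e^{o(n)}$ profiles. Write
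$$\theta_i=\Theta(i)-\Theta(i-1),\qquad G_\Theta(t)=pt-\Theta(t).$$
With $x_i=1_{\{i\in A\}}$, define
$$\Lambda_\Theta(A)=\prod_{i\in A}\frac{\theta_i}p\prod_{i\notin A}\frac{1-\theta_i}{1-p}=\prod_{i=1}^n\Big(1+\frac{(\theta_i-p)(x_i-p)}{p(1-p)}\Big). \tag{4}$$
Put $\gamma=\varepsilon^4/4$, and call $\Theta$ *deep* if $G_\Theta(t)\ge\gamma\min(t,n-t)$ for all $t$.

**Lemma 4.** Let $U$ be a small up-set and $A\in U$.

(a) There is a deep convex profile $\Theta$ with $\Lambda_\Theta(A)\ge e^{-o(n)}/\mu(U)$.

(b) If also $A\in N$, there is a deep profile $\Phi$ with $\Lambda_\Phi(A)\ge e^{-o(n)}/\mu(U\cap N)$.

**Proof of Lemma 4.** We begin with two counting facts.

First, a convex polygonal function with integer vertices, slopes in $[0,1]$ and horizontal length at most $n$ has at most $3n^{2/3}$ maximal segments. At most $n^{2/3}$ of them have length above $n^{1/3}$. The others have distinct slopes, chosen from at most $2n^{2/3}$ fractions.

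Second, let $H$ be the binary entropy in natural units, and put $\mathcal H(\Theta)=\sum_iH(\theta_i)$. Consider a segment of length $\ell$ and rise $y$. Every zero-one sequence of length $\ell$ and sum $y$ has a rotation whose partial sums stay on or below the segment: start it where the excess over the segment is greatest (the cycle argument of [13]). So the number of sequences that stay on or below the segment is at least
$$\frac1\ell\binom\ell y\ge\frac{e^{\ell H(y/\ell)}}{(\ell+1)^2}.$$
Multiplying over the segments of a profile gives
$$\#\{A'\in\Omega:\ A'(t)\le\Theta(t)\text{ for all integers }t,\text{ with equality at segment endpoints}\}\ge e^{\mathcal H(\Theta)-o(n)}. \tag{5}$$
Each set $A'$ that agrees with $\Theta$ at the segment endpoints satisfies
$$\Lambda_\Theta(A')=\frac{e^{-\mathcal H(\Theta)}}{p^k(1-p)^{n-k}}\ge|\Omega|\,e^{-\mathcal H(\Theta)}. \tag{6}$$

*(a)* Let $\Theta$ be the greatest convex minorant of the points $(t,A(t))$. It is a profile, and it agrees with $A$ at its vertices. The sets counted in (5) belong to $U$, so $|U|\ge e^{\mathcal H(\Theta)-o(n)}$. With (6), this gives the bound on $\Lambda_\Theta(A)$.

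The $\theta_i$ are nondecreasing with mean $p$. By (4) and the smallness of $U$,
$$\varepsilon^2n-o(n)\le\log\Lambda_\Theta(A)\le\frac1p\sum_i|\theta_i-p|=\frac2p\max_tG_\Theta(t).$$
So the maximum is at least $\varepsilon^3n/3$. Since $G_\Theta$ is concave and vanishes at $0$ and $n$,
$$G_\Theta(t)\ge(\varepsilon^3/3)\min(t,n-t). \tag{7}$$
In particular, $\Theta$ is deep.

*(b)* Keep this $\Theta$, and put $y=\max(k-b,\lceil\Theta(k)\rceil)$. Since $A\in N$, we have $y\le A(k)$. Replace the point $(k,A(k))$ by $(k,y)$. Let $\Phi$ be the greatest convex minorant of the resulting points, taken separately on $[0,k]$ and on $[k,n]$, and regard $(k,y)$ as a segment endpoint.

The slopes of $\Phi$ lie in $[0,1]$, because $0\le y\le A(k)$ and $k-y\le n-k$. So $\Phi$ is a profile. Also $\Phi\ge\Theta$, since $y\ge\Theta(k)$. The sets counted in (5) for $\Phi$ belong to $U\cap N$, whence
$$|U\cap N|\ge e^{\mathcal H(\Phi)-o(n)}.$$

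We claim that $\Lambda_\Phi(A)\ge|\Omega|e^{-\mathcal H(\Phi)}$. The set $A$ agrees with $\Phi$ at every segment endpoint except possibly $k$. Put $v=A(k)-y$. If $v=0$, the claim is (6).

Suppose $v>0$, and let $\phi^-$ and $\phi^+$ be the slopes of the segments just before and after $k$. If $\phi^-<\phi^+$, then $\Phi$ is a convex minorant of the original points, so $\Phi=\Theta$. But then $\Theta$ has a vertex at $k$, which forces $v=0$. Therefore $\phi^-\ge\phi^+$.

The set $A$ has $v$ more elements than $\Phi$ prescribes on the first of these segments, and $v$ fewer on the second. This implies $\phi^-<1$ and $\phi^+>0$. So $\Lambda_\Phi(A)$ is the value in (6) for $\Phi$, multiplied by
$$\Big(\frac{\phi^-(1-\phi^+)}{\phi^+(1-\phi^-)}\Big)^v\ge1.$$
This proves the claim, and with it the bound on $\Lambda_\Phi(A)$.

Finally, $pk-(k-b)=b-\bar d\ge\varepsilon n$. Together with (7), this gives
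$$G_\Phi(k)\ge\min(\varepsilon n,\ \varepsilon^3k/3-1)\ge\gamma n.$$
Since $G_\Phi$ is concave on each side of $k$ and vanishes at $0$ and $n$, the profile $\Phi$ is deep. QED

**Lemma 5.** There is a constant $c=c(\varepsilon)>0$ such that, for small up-sets $U,U'$ and a $d$-pair $(A,B)$,
$$P(A\in U\cap N,\ B\in U')\le e^{-cn}\mu(U\cap N)\,\mu(U').$$

**Proof of Lemma 5.** By Lemma 4,
$$1_{U\cap N}\le e^{o(n)}\mu(U\cap N)\sum_\Phi\Lambda_\Phi,\qquad 1_{U'}\le e^{o(n)}\mu(U')\sum_\Theta\Lambda_\Theta,$$
where $\Phi$ ranges over the deep profiles and $\Theta$ over the deep convex profiles. Each sum has $e^{o(n)}$ terms. It therefore suffices to show that $E[\Lambda_\Phi(A)\Lambda_\Theta(B)]$ is exponentially small, uniformly over such $\Phi$ and $\Theta$.

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent and equal to $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $(k-d)/n$, $d/n$, $d/n$, $(n-k-d)/n$. Both coordinates have mean $p$, and their covariance is
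$$\beta=(\bar d-d)/n\le-\varepsilon.$$
The four counts all equal their means with probability at least $(n+1)^{-3}$, as this is a mode of the multinomial law. Given this event, the two sequences are the indicators of a $d$-pair.

The factors in (4) are nonnegative for all zero-one values of $x_i$. Writing $\phi_i$ for the slopes of $\Phi$, we obtain
$$
\begin{aligned}
E[\Lambda_\Phi(A)\Lambda_\Theta(B)]&\le(n+1)^3\prod_i\Big(1+\frac{\beta(\phi_i-p)(\theta_i-p)}{p^2(1-p)^2}\Big)\\
&\le(n+1)^3\exp\Big(\frac{\beta}{p^2(1-p)^2}\sum_i(\phi_i-p)(\theta_i-p)\Big).
\end{aligned}
$$
Because $\theta_{t+1}\ge\theta_t$, two summations by parts give
$$
\begin{aligned}
\sum_i(\phi_i-p)(\theta_i-p)&=\sum_{t=1}^{n-1}G_\Phi(t)(\theta_{t+1}-\theta_t)\\
&\ge\gamma\sum_{t=1}^{n-1}\min(t,n-t)(\theta_{t+1}-\theta_t)\\
&=\gamma\,[G_\Theta(\lfloor n/2\rfloor)+G_\Theta(\lceil n/2\rceil)]\ \ge\ \gamma^2(n-1).
\end{aligned}
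$$
Thus the expectation is at most $(n+1)^3e^{-16\varepsilon\gamma^2(n-1)}$, and $c=\varepsilon\gamma^2$ will do. QED

**Proof of Theorem 2.** *Necessity.* Here $n$ is arbitrary. Suppose that $b<k$ and $a+2b\le n-2$. Let $F=\Omega\setminus N$, the up-set of subsets having at most $k-b-1$ elements in $L$.

The $k+a$ largest elements of $S$ include $q=\max(0,2k+a-n)$ elements of $L$. We have $q\le a$ and $q\le2(k-b-1)$. Divide these $k+a$ elements into a common part of size $k-a$ and two private parts of size $a$, sharing the $q$ elements of $L$ as evenly as possible between the private parts. This produces two members of $F$ at distance $a$.

The function
$$g=1_F-|F|\,1_{\{L\}}$$
is increasing and has mean zero. The product $g(A)g(B)$ is negative only when one set is $L$ and the other is in $F$, and such sets are at distance greater than $b$. Hence $C_z(g,g)\ge0$ for all $z\le b$, and $C_a(g,g)>0$. The design is not antithetic.

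*Sufficiency.* Each element of $S$ lies in at most two of the three symmetric differences formed from $A$, $B$ and $L$. Therefore
$$\partial(A,B)+\partial(A,L)+\partial(B,L)\le n. \tag{8}$$
It follows from (2) that any two sets at distance at least $a$ include a member of $N$. Indeed, if $b=k$ then $N=\Omega$. Otherwise, two such sets outside $N$ would make the left side of (8) at least $a+2b+2>n$.

So, for small up-sets $U,U'$ and $a\le d\le b$, Lemma 5 gives
$$\rho_d(U,U')\le e^{-cn}\,(s(U)+s(U')).$$
By reflection, the same holds for two small down-sets.

Let $\bar\rho$ be the average of $\rho_{\partial(P_i,P_j)}$ over $i<j$, and let $\omega=1/\binom r2$. Take $n$ so large that $2e^{-cn}\le\omega$. For small families $W,W'$ we then have
$$
\begin{aligned}
\bar\rho(W,W')&\le\omega\max(s(W),s(W'))&&\text{if both are up-sets or both are down-sets},\\
\bar\rho(W,W')&\ge\omega\max(s(W),s(W'))&&\text{if one is an up-set and the other a down-set}.
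\end{aligned} \tag{9}
$$
The second line follows from Lemma 3, since some pair of the design is at distance $b$.

An increasing function $g$ is a constant plus a positive combination of indicators of nonempty proper up-sets. Whenever such an up-set has a small complement $V$, write its indicator as $1-1_V$. Up to a constant, then, $g=g_0+g_1$. Here $g_0$ is a positive combination of indicators covered by Lemma 2, and
$$g_1=\sum_l\xi_l\,\frac{1_{W_l}}{\mu(W_l)},$$
where each $W_l$ is either a small up-set with $\xi_l>0$ or a small down-set with $\xi_l<0$.

As $g_0+2g_1$ is increasing, Lemma 2 yields
$$\bar C(g,g)=\bar C(g_0,g_0+2g_1)+\bar C(g_1,g_1)\le\bar C(g_1,g_1).$$
Put $t_l=1-\omega s(W_l)\in[0,1]$. The direction of each inequality in (9) matches the sign of $\xi_l\xi_m$, so
$$
\begin{aligned}
\bar C(g_1,g_1)&=\sum_{l,m}\xi_l\xi_m\,(\bar\rho(W_l,W_m)-1)\\
&\le-\sum_{l,m}\xi_l\xi_m\min(t_l,t_m)\\
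&=-\int_0^1\Big(\sum_{l:\,t_l>u}\xi_l\Big)^2du\ \le\ 0.
\end{aligned}
$$
QED

**Proof of Theorem 1.** Take $r=2$, so that $a=b=d$. Necessity is the first part of Theorem 2. The case $d=k$ follows from Lemma 1 and (1). If $n\le3d+1$ and $n\ge52$, then $d\ge n/4+n/13\ge\bar d+n/13$, and Theorem 2 applies with $\varepsilon=1/13$. QED

## 4 Overlapping Designs

**Example 1.** Arrange the elements of $S$ in random order around a circle. Take three windows of $k$ consecutive elements, with starting points as evenly spaced as possible. If $k\le\lfloor n/3\rfloor$, the windows are disjoint. Otherwise $a=\lfloor n/3\rfloor$ and $b=\lceil n/3\rceil$, and (2) holds. So, for all large $n$, this design is antithetic for every $k$. Three disjoint subsets exist only for $k\le n/3$.

**Example 2.** Let $k=n/2$, with $n$ divisible by $6$. Split $S$ at random into six equal blocks, labelled by the two-element subsets of $\{1,2,3,4\}$. Let $R_i$ be the union of the blocks whose label contains $i$. All distances equal $n/3$, so for large $n$ the design is antithetic.

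It can also do better than two independent complementary pairs. Suppose that $g$ is a quadratic polynomial in the membership indicators, such as the square of a sum of positive increasing weights. Both schemes cancel the linear component of $g$. The component orthogonal to linear functions is unchanged by complementation. Its correlation at distance $n/3$ is the corresponding normalized eigenvalue of the Johnson scheme [4], namely
$$\lambda=\frac{n-10}{9(n-2)}.$$
The variance of the overlapping design is therefore that of the disjoint one multiplied by $(1+3\lambda)/2$, which is less than $2/3$.

**Example 3.** Let $k=2n/5$, with $n$ a large multiple of $20$, and take four equally spaced windows on the circle. Then $\bar d=0.24n$, $a=n/4$ and $b=k$. Two neighbouring windows do not form an antithetic pair, by Theorem 1. Nevertheless, the four windows form an antithetic design, by Theorem 2.

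**Remarks:**

(a) It is essential that both runs use the same function. Let $f$ be the indicator of the highest subset and let $g=-1_{\{L\}}$. Both are increasing, and $C_d(f,g)=\binom nk^{-2}>0$ for every $d<k$.

(b) The threshold concerns the exact sign of the covariance. For every $n$ and every increasing $g$, Lemma 1, equation (1) and the bound $C_z(g,g)\ge-\mathrm{Var}(g)$ give
$$C_d(g,g)\le\frac{P(Z>d)}{P(Z\le d)}\,\mathrm{Var}(g).$$
Thus the positive correlations that occur for $\bar d+\varepsilon n\le d<\min(k,(n-1)/3)$ are exponentially small. The last bound is also the guarantee to use when $n$ is moderate.

(c) For fixed $r$ and large $n$, no design with $a\le\bar d-\varepsilon n$ is antithetic. Let $U$ consist of the subsets containing the $t$ largest elements. For fixed $t$,
$$\rho_a(U,U)=(1+o(1))\Big(\frac{(k-a)n}{k^2}\Big)^t\ge(1+o(1))(1+4\varepsilon)^t.$$
For a suitable $t$ this exceeds $\binom r2$, and then $\bar C(1_U,1_U)>0$. So, for large $n$, the only designs left undecided are those that satisfy (2) and have $|a-\bar d|<\varepsilon n$.

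## 5 References

1. Casarin, R., Craiu, R. V., Frattarolo, L., and Robert, C. P., Living on the edge: an unified approach to antithetic sampling, *Statistical Science* 39, 115–136, 2024
2. Chang, F., Liu, H., and Liu, M., The sharp diagonal spectral correlation inequality on the discrete cube, arXiv:2606.32024, 2026
3. Cover, T. M., and Thomas, J. A., *Elements of Information Theory*, second ed., Wiley, 2006, Chapter 11
4. Delsarte, P., An algebraic approach to the association schemes of coding theory, *Philips Research Reports Supplements* 10, 1973
5. Frankl, P., The shifting technique in extremal set theory, in *Surveys in Combinatorics 1987*, Cambridge University Press, 81–110, 1987
6. Hoeffding, W., Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58, 13–30, 1963
7. Hollander, M., Proschan, F., and Sethuraman, J., Functions decreasing in transposition and their applications in ranking problems, *Annals of Statistics* 5, 722–733, 1977
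8. Joag-Dev, K., and Proschan, F., Negative association of random variables with applications, *Annals of Statistics* 11, 286–295, 1983
9. Johnson, J. R., Leader, I., and Long, E., Correlation for permutations, arXiv:1909.03770, 2019
10. Keller, N., Mossel, E., and Sen, A., Geometric influences II: correlation inequalities and noise sensitivity, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50, 1121–1139, 2014
11. Lomeli, M., Rowland, M., Gretton, A., and Ghahramani, Z., Antithetic and Monte Carlo kernel estimators for partial rankings, arXiv:1807.00400, 2018
12. Ross, S. M., Extending simulation uses of antithetic variables: partially monotone functions, random permutations, and random subsets, *Mathematical Methods of Operations Research* 62, 351–356, 2005
13. Spitzer, F., A combinatorial lemma and its application to probability theory, *Transactions of the American Mathematical Society* 82, 323–339, 1956
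14. Talagrand, M., How much are increasing sets positively correlated?, *Combinatorica* 16, 243–258, 1996
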